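# Installing Strict Equilibria under Payoff Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint distribution is a strict correlated equilibrium of some game exactly when each player's recommendations induce distinct beliefs, and the game can even be given common interests. We extend these theorems to games whose payoff vectors must lie in a prescribed subspace in which every player's payoff can vary. An iterated refinement of beliefs gives a sufficient condition for each such subspace, and we determine exactly when it is also necessary. This includes general-sum, common-interest, and zero-sum games. With three or more players, almost every distribution passes the test for all subspaces at once. For strict coarse correlated equilibria, we give an exact criterion for every subspace. Both results extend to Markov games. Finally, we show that the number of refinement rounds is the sharp worst-case exponent of the zero-sum strictness gap.

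## 1 Introduction

A designer who recommends a behavior wants every departure from it to be costly. McMahan, Wu, Chen, Zhu, and Xie [1] determined when this is possible if rewards can be chosen freely. A distribution is a strict correlated equilibrium (sCE) of some game if and only if different recommendations to a player induce different conditional distributions over the others' actions. Awaya and Krishna [3] recently showed that the same condition suffices when all players must receive the same payoff.

Both constructions let the designer create value. Often the designer can only move it, as when dividing a fixed prize or refunding the tolls collected on a road network. One player's incentive is then paid for by another, who may deviate in order to pay less. Distinct conditionals no longer suffice. We therefore study installation when every payoff vector must lie in a given subspace $W\subseteq\mathbb R^n$.

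**Our Contributions.** Our main result, Theorem 1, replaces the single comparison of conditionals by an iterated one. Passing this test implies sCE-installability for every $W$. The converse holds exactly when the minimal budget-balanced groups of players are disjoint. The theorems of [1] and [3] are cases with no such group. The case of one group characterizes the strict correlated equilibria of $n$-player zero-sum games (Corollary 2). For $n\ge3$, almost every distribution is installable for every $W$ (Corollary 3).

Theorem 2 characterizes strict coarse correlated equilibria (sCCE) for every $W$, and Theorem 3 reduces Markov games exactly to their stages. Theorem 4 gives a zero-sum gap of order $\delta^D$ when the test takes $D$ rounds and separates beliefs by $\delta$, and shows that the exponent is optimal. In particular, budget balance can shrink the best gap exponentially in the number of actions.

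### 1.1 Related Work

The unconstrained sCE characterization appears in [1] and also in Kizilkale, Rodriguez, and Vohra [2]. For sCCE and Markov games, the theorems of [1] state sufficient conditions. We use the common payoff of [3] as a building block (Lemma 3). Reward design in two-player zero-sum games is studied in [10, 11], with the aim of installing a unique Nash equilibrium.

If recommendations are read as types, zero-sum sCE-installability is *condition B* of Bayesian mechanism design for a common prior. D'Aspremont, Crémer, and Gérard-Varet [4, 5] show that it holds generically for three or more agents. They score an agent's prediction of everyone except the agent who pays, an idea that forms the first round of our zero-sum test. Johnson, Pratt, and Zeckhauser [6] use equivalences between types to study the existence of balanced transfers. Conditions phrased in terms of statistically indistinguishable mixed deviations appear in [7, 8]. Our zero-sum criterion instead involves only partitions of the action sets, and it is exact for nongeneric distributions too.

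Iterated partitions, enforced by incentives of decreasing size, go back to Abreu and Matsushima [9]. What we add is a refinement rule determined by the payoff constraint, the matching necessity theorem, and the sharp exponent of the gap.

## 2 Strict Equilibria

**Games.** There are $n\ge2$ players with finite action sets $\mathcal A_i$. Let $\mathcal A=\prod_i\mathcal A_i$ and $m=\max_i|\mathcal A_i|$. A game is a map $u:\mathcal A\to\mathbb R^n$. Given a target $\sigma\in\Delta(\mathcal A)$, let $p_{ij}$ be the probability that $a_i=j$. If $p_{ij}>0$, then $j$ is *supported*, and its *conditional* $\sigma_{ij}$ is the law of $a_{-i}$ given $a_i=j$. The gain from obeying $j$ rather than playing $k$ is
$$
g_i^u(j,k)=\sum_{a_{-i}}\sigma_{ij}(a_{-i})\big(u_i(j,a_{-i})-u_i(k,a_{-i})\big).
$$

**Definition 1 (Strict Equilibria).** The target is an *sCE* of $u$ if $g_i^u(j,k)>0$ for all $i$, all supported $j$, and all $k\ne j$. It is an *sCCE* if $\sum_jp_{ij}g_i^u(j,k)>0$ whenever $p_{ik}<1$. An *sNE* is an sCCE that is a product distribution. In each case, the *gap* is the least of the quantities required to be positive.

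**Payoff Constraints.** Fix a linear subspace $W\subseteq\mathbb R^n$. We assume throughout that no coordinate vanishes identically on $W$, and we fix vectors $w^i\in W$ with $w^i_i=1$.

**Definition 2 (Installability).** A *$W$-game* is a game with $u(a)\in W$ for all $a$. For a solution concept SOL, the target is *SOL-installable in $W$* if it is a SOL of some $W$-game.

This also covers any convex set $Y$ of allowed payoff vectors. Take $W=\operatorname{span}(Y-Y)$. Every $Y$-valued game is a translate of a $W$-game, and every $W$-game can be shrunk and translated into $Y$. Neither operation affects strictness.

**Lemma 1 (Unsupported Actions).** *Deleting unsupported actions does not affect installability.*

*Proof.* Restriction preserves the remaining inequalities. To extend a game, pay $-Cw^i$ when only player $i$ uses an unsupported action, where $C$ exceeds all existing absolute payoffs. Pay $0$ at the other new profiles. ∎

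From now on, all actions are supported. The constraint enters our criteria through the cone
$$
K=\{\lambda\in\mathbb R^n_{\ge0}:\lambda\cdot w=0\text{ for all }w\in W\}.
$$

**Definition 3 (Pools and Sponsors).** A *pool* is an inclusion-minimal support of a nonzero vector in $K$. A set $N\subseteq[n]\setminus\{i\}$ *sponsors* player $i$ if some $w\in W$ has $w_i>0$ and $w_l\ge0$ for all $l\notin N$.

Thus a pool is a minimal group whose weighted payoffs always sum to zero. Each pool has at least two members. A sponsoring set can pay for a reward to $i$ without anyone else being charged.

**Example 1.** General-sum games ($W=\mathbb R^n$) and common-interest games ($W=\operatorname{span}\mathbf 1$) have no pools. Zero-sum games ($W=\mathbf 1^\perp$) have the single pool $[n]$. If disjoint groups must each balance their budgets, those groups are the pools. In two-team zero-sum games, the pools are the pairs of opponents, and they overlap when $n\ge3$.

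**Lemma 2 (Sponsors).** *A set $N\subseteq[n]\setminus\{i\}$ sponsors $i$ if and only if it meets every pool containing $i$.*

*Proof.* [⟹] Let $w$ witness sponsorship. If the support of $\lambda\in K$ contained $i$ and missed $N$, we would have $\lambda\cdot w>0$.

[⟸] Suppose $N$ does not sponsor $i$. By Farkas' lemma, $K$ contains a vector $\lambda=e_i+\sum_{l\notin N}c_le_l$ with all $c_l\ge0$. Every nonzero vector of $K$ is a sum of vectors of $K$ whose supports are pools. To see this, choose a pool inside its support, subtract the largest multiple of a corresponding vector that preserves nonnegativity, and induct on the size of the support. Applied to $\lambda$, this yields a pool that contains $i$ and misses $N$. ∎

We also use Gordan's theorem: a subspace contains a strictly positive vector if and only if its orthogonal complement contains no nonzero nonnegative vector.

## 3 Feasibility Characterizations

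We treat the three normal-form concepts in turn and then pass to Markov games. Write $\nu(a)=\prod_ip_{ia_i}$ and $f=\sigma/\nu$.

### 3.1 sNE

Here the constraint has no effect. Pure targets are installable in every $W$ by Lemma 1. Conversely, under a product distribution the quantities $\sum_jp_{ij}g_i^u(j,k)$ average to zero over $k\sim p_i$. So no player can randomize in an sNE.

### 3.2 sCE

Suppose a sponsor pays player $i$ for predicting the other actions. If the prediction concerns the sponsor's own action, the sponsor may deviate to spoil it. At first, then, the payment should ignore that action. Once the sponsor has a strict incentive to stay within some block of actions, a much smaller payment can safely depend on the block. This may create new strict incentives, so we iterate.

Let $\Pi=(\Pi_l)_l$ be partitions of the action sets. Let $\sigma^{N,\Pi}$ be the law obtained from $a\sim\sigma$ by replacing $a_l$ with its block for each $l\in N$. For $i\notin N$, denote its conditionals by $\sigma^{N,\Pi}_{ij}$.

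**Definition 4 (Refinement).** Set $\Pi_i^0=\{\mathcal A_i\}$. For $t\ge1$, place $j$ and $k$ in the same block of $\Pi^t_i$ if and only if
$$
\sigma_{ij}^{N,\Pi^{t-1}}=\sigma_{ik}^{N,\Pi^{t-1}}\qquad\text{for every $N$ that sponsors $i$.}
$$
Finer partitions can only distinguish more conditionals, so by induction $\Pi^t$ refines $\Pi^{t-1}$. Let $\Pi^*$ be the limit. The *depth* $D\le nm$ is the least $t\ge1$ with $\Pi^t=\Pi^*$. The target is *$W$-resolved* if every block of $\Pi^*$ is a singleton.

Enlarging $N$ only hides information, so it suffices to check minimal sponsoring sets.

**Theorem 1 (sCE installability).** *For every $W$, the following hold.*

*(a) Every $W$-resolved target is sCE-installable in $W$.*

*(b) If the pools are pairwise disjoint, then a target is sCE-installable in $W$ if and only if it is $W$-resolved.*

*(c) If two distinct pools intersect, then some target is sCE-installable in $W$ but not $W$-resolved.*

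The proof needs one construction and one obstruction.

**Lemma 3 (Awaya and Krishna [3]).** *For every $\sigma$ there is a common payoff $\phi:\mathcal A\to\mathbb R$ such that $g_i^\phi(j,k)\ge0$ for all $i,j,k$, with equality only if $\sigma_{ij}=\sigma_{ik}$.*

*Proof.* Regard $f_{ij}=f(j,\cdot)=\sigma_{ij}/\nu_{-i}$ as an element of $L^2(\nu_{-i})$, and put $\phi(a)=f(a)-\frac12\sum_l\|f_{la_l}\|^2$. Then
$$
g_i^\phi(j,k)=\langle f_{ij},f_{ij}-f_{ik}\rangle-\tfrac12\|f_{ij}\|^2+\tfrac12\|f_{ik}\|^2=\tfrac12\|f_{ij}-f_{ik}\|^2.\qquad∎
$$

Given partitions $\Pi$, write $[j]$ for the block of an action $j$, and $p_l(\cdot\mid[j])$ for the marginal $p_l$ conditioned on that block. The following operator redraws player $l$'s action within its block:
$$
(R_l\mu)(a)=p_l(a_l\mid[a_l])\sum_{j\in[a_l]}\mu(j,a_{-l}).
$$
These operators are idempotent. They commute because they act on different coordinates.

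**Lemma 4 (Redrawing).** *Let $T$ be a pool, and suppose that $\Pi_i$ has a nonsingleton block for some $i\in T$. If $R_l\sigma$ is the same distribution $\tau$ for all $l\in T$, then $\sigma$ is not sCE-installable in $W$.*

*Proof.* Suppose $\sigma$ is an sCE of a $W$-game $u$. For $l\in T$,
$$
\mathbb E_\sigma u_l-\mathbb E_\tau u_l=\sum_jp_{lj}\sum_{k\in[j]}p_l(k\mid[j])\,g_l^u(j,k)\ge0,
$$
and the inequality is strict for $l=i$. Taking $\lambda\in K$ with support $T$ gives $\mathbb E_\sigma[\lambda\cdot u]>\mathbb E_\tau[\lambda\cdot u]$. But $\lambda\cdot u$ is identically zero. ∎

*Proof of Theorem 1(a).* For each player $i$ and each sponsoring set $N$, fix a witness $w^{i,N}\in W$. Let $\phi^{N,t}$ be the payoff that Lemma 3 gives for $\sigma^{N,\Pi^{t-1}}$, viewed as a function on $\mathcal A$. Define the $W$-games
$$
v^t(a)=\sum_{i,N}\phi^{N,t}(a)\,w^{i,N},\qquad u=\sum_{t=1}^D\eta^{t-1}v^t .
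$$

Fix a player $l$ and actions $j,k$ in one block of $\Pi_l^{t-1}$. Consider the contribution of a term $(i,N)$ to $g_l^{v^t}(j,k)$.

- If $l\in N$, it is zero, because $\phi^{N,t}$ depends on $a_l$ only through its block.
- If $l\notin N$, it is nonnegative, by Lemma 3 and $w_l^{i,N}\ge0$.

Moreover, if $\Pi_l^t$ separates $j$ from $k$, then some term with $i=l$ is positive.

Now take any $j\ne k$. Since $\sigma$ is resolved, there is a first round $t\le D$ that separates them. The gain $g_l^u(j,k)$ is a polynomial in $\eta$. Its coefficient of degree $t-1$ is positive, and its lower coefficients are nonnegative. It is therefore positive for all small $\eta>0$. There are finitely many gains, so one $\eta$ works for all of them. ∎

*Proof of Theorem 1(b).* [⟸] This is part (a).

[⟹] Suppose a block of $\Pi_i^*$ contains distinct actions $j$ and $k$. If $i$ belongs to no pool, then $\varnothing$ sponsors $i$ by Lemma 2. Hence $\sigma_{ij}=\sigma_{ik}$, and $g_i^u(j,k)+g_i^u(k,j)=0$ in every game.

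Otherwise, let $T$ be the pool containing $i$, and define the operators $R_l$ using $\Pi^*$. Take distinct $l,l'\in T$. Since $T$ is the only pool containing $l$, the set $\{l'\}$ sponsors $l$. We have
$$
(R_{l'}\sigma)(a)=p_{la_l}\cdot\sigma^{\{l'\},\Pi^*}_{la_l}\big([a_{l'}],a_{-\{l,l'\}}\big)\cdot p_{l'}(a_{l'}\mid[a_{l'}]).
$$
Because $\Pi^*$ is a fixed point of the refinement, the middle factor depends on $a_l$ only through its block. Thus $R_lR_{l'}\sigma=R_{l'}\sigma$. Symmetrically, $R_{l'}R_l\sigma=R_l\sigma$. The operators commute, so $R_l\sigma=R_{l'}\sigma$, and Lemma 4 rules out installation. ∎

We prove part (c) in Section 3.3. First we record three consequences, beginning with the exact range of the earlier criterion.

**Corollary 1 (Distinct Conditionals).** *The condition that $\sigma_{ij}\ne\sigma_{ik}$ for all $i$ and $j\ne k$ characterizes sCE-installability in $W$ if and only if $W$ contains a strictly positive vector.*

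*Proof.* By Gordan's theorem, $W$ contains such a vector exactly when it has no pools. In that case $\varnothing$ sponsors everyone, and Theorem 1(b) reduces to the stated condition.

If $T$ is a pool, give its members the actions $\pm1$ and everyone else one action. Take $\sigma(a)\propto1+\frac12\prod_{l\in T}a_l$. The conditionals are distinct. However, fully redrawing the action of any member of $T$ yields the uniform distribution, so Lemma 4 applies. ∎

For zero-sum games, the only obstruction resembles a shared secret.

**Corollary 2 (Zero-Sum Games).** *A target fails to be an sCE of any zero-sum game if and only if there are partitions of the action sets, not all into singletons, such that*
$$
\sigma(a_{-i}\mid b)=\prod_{l\ne i}p_l(a_l\mid b_l)\tag{1}
$$
*for every player $i$, every $a_{-i}$, and every profile of blocks $b$ with positive probability.*

In words, once the blocks are known, any $n-1$ of the actions look like independent draws from their blocks.

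*Proof.* Equation (1) says that $R_i\sigma=R_1\cdots R_n\sigma$ for all $i$. Since the operators are commuting idempotents, this holds exactly when all the $R_i\sigma$ coincide. Lemma 4 then excludes installation. Conversely, a noninstallable target is unresolved, and the proof of Theorem 1(b) shows that $\Pi^*$ satisfies (1). ∎

**Example 2.** On $\{\pm1\}^3$, the target $\frac18(1+\frac13a_1a_2a_3)$ is an sCE of a common-interest game but of no zero-sum game. The target $\frac18(1+\frac13a_1a_2a_3+\frac13a_1a_2)$ is an sCE of a zero-sum game, although $a_3$ is independent of each other action separately. The first round resolves players 1 and 2, and the second resolves player 3.

**Corollary 3 (Generic Targets).** *Let $n\ge3$. Suppose that for all $i\ne l$, distinct values of $a_i$ induce distinct conditional laws of $a_l$. Then $\sigma$ is sCE-installable in every $W$. If each player has at least two actions, this hypothesis holds for almost every $\sigma$.*

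*Proof.* Choose $w\in W$ with no zero coordinate. After negating $w$ if necessary, the set $P=\{i:w_i>0\}$ has at least two members. The complement of $P$ sponsors each $i\in P$ and leaves another member of $P$ fully visible. So round one resolves all players in $P$. Through $-w$, the set $P$ sponsors every other player. Its actions are now fully visible, so round two resolves the rest. Apply Theorem 1(a).

If the hypothesis fails, a $2\times2$ minor of a two-player marginal vanishes. This happens only on a null set. ∎

**Algorithmic Interpretation.** For zero-sum games, the minimal sponsoring sets are single opponents. A round forms $n(n-1)$ families of conditionals and compares the members of each. Installability is therefore decided in $O(Dn^2m|\mathcal A|)$ arithmetic operations, without linear programming. Section 4 gives a witness with explicit weights.

### 3.3 sCCE

For coarse deviations, it matters only which sets of players interact under $\sigma$. Let $E_i$ average a function over $a_i\sim p_i$. The Hoeffding–Efron–Stein decomposition [12] writes $f$ as the orthogonal sum in $L^2(\nu)$ of the components
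$$
f_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,f,\qquad S\subseteq[n].
$$
Let $\mathcal I(\sigma)=\{S\ne\varnothing:f_S\ne0\}$. Let $M$ be the set of players with at least two supported actions; it contains every $S\in\mathcal I(\sigma)$. Write $\lambda|_S$ for the vector $\lambda$ with its coordinates outside $S$ set to zero.

**Theorem 2 (sCCE installability).** *For every $W$, a target is sCCE-installable in $W$ if and only if no nonzero $\lambda\ge0$ supported in $M$ satisfies $\lambda|_S\in K$ for all $S\in\mathcal I(\sigma)$.*

*Proof.* Put $G_i^u(k)=\sum_jp_{ij}g_i^u(j,k)$ and $\bar G_i^u=\sum_kp_{ik}G_i^u(k)$. Redrawing $a_i$ independently from $p_i$ changes the density $f$ to $E_if$. Hence
$$
\bar G_i^u=\langle(I-E_i)f,u_i\rangle=\sum_{S\ni i}\langle f_S,u_i\rangle.\tag{2}
$$

[⟹] If $\sigma$ is an sCCE of a $W$-game $u$, then $\bar G_i^u>0$ for all $i\in M$. A vector $\lambda$ as in the statement would give
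$$
0<\sum_i\lambda_i\bar G_i^u=\sum_{S\in\mathcal I(\sigma)}\langle f_S,\lambda|_S\cdot u\rangle=0.
$$

[⟸] The vectors $\sum_{S\in\mathcal I(\sigma)}y^S|_S$ with all $y^S\in W$ form a subspace of $\mathbb R^M$. By hypothesis, its orthogonal complement contains no nonzero nonnegative vector. Gordan's theorem therefore provides $y^S\in W$ with $\sum_{S\ni i}y_i^S>0$ for every $i\in M$. Define
$$
v(a)=\sum_{S\in\mathcal I(\sigma)}\frac{f_S(a)}{\|f_S\|^2}\,y^S,\qquad u(a)=v(a)+\sum_lG_l^v(a_l)\,w^l .
$$
By (2) and orthogonality, $\bar G_i^v=\sum_{S\ni i}y_i^S>0$ for $i\in M$. The added terms with $l\ne i$ do not depend on $a_i$. So for every $i\in M$ and every $k$,
$$
G_i^u(k)=G_i^v(k)+\sum_jp_{ij}\big(G_i^v(j)-G_i^v(k)\big)=\bar G_i^v>0.\qquad∎
$$

**Corollary 4.** *If $W$ has no pools, then $\sigma$ is sCCE-installable if and only if no $i\in M$ has $a_i$ independent of $a_{-i}$. For zero-sum games there is exactly one further obstruction: $\sigma$ is not a product distribution, but every $(n-1)$-player marginal is.*

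*Proof.* The action $a_i$ is independent of $a_{-i}$ exactly when $i$ lies in no member of $\mathcal I(\sigma)$. For $i\in M$, the vector $\lambda=e_i$ is then an obstruction. Otherwise, every candidate $\lambda$ has some nonzero restriction $\lambda|_S$, which cannot lie in $K=\{0\}$. For $K=\mathbb R_{\ge0}\mathbf 1$, a nonzero restriction in $K$ forces $\lambda$ to be a positive multiple of $\mathbf 1$. This is an obstruction exactly when $\mathcal I(\sigma)=\{[n]\}$, which is the stated condition. ∎

*Proof of Theorem 1(c).* Let $T\ne T'$ be intersecting pools. Give the players in $T\cup T'$ the actions $\pm1$, and give the others one action. With $\chi_S=\prod_{i\in S}a_i$, take
$$
\sigma\propto1+\tfrac14(\chi_T+\chi_{T'}+\chi_{T\cup T'}).
$$
The marginals are uniform, and $\mathcal I(\sigma)=\{T,T',T\cup T'\}$.

By Lemma 2, a set $N$ sponsoring $i$ meets each of these three sets that contains $i$. Summing out $a_N$ thus removes every term involving $a_i$. Hence $\Pi^1=\Pi^0$, and $\sigma$ is not resolved.

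Now let $\lambda\ge0$ be supported in $T\cup T'$, with all three restrictions in $K$. Then
$$
\lambda|_{T\cap T'}=\lambda|_T+\lambda|_{T'}-\lambda|_{T\cup T'}
$$
is nonnegative and orthogonal to $W$. Since $T\cap T'\subsetneq T$, minimality makes it zero. The supports of $\lambda|_T$ and $\lambda|_{T'}$ are then proper subsets of pools, so $\lambda=0$. By Theorem 2, $\sigma$ is sCCE-installable. With at most two actions per player, every sCCE is an sCE. ∎

### 3.4 Markov-Perfect Equilibria

Consider a finite Markov game with horizon $H$ and fixed transitions $P_h$. For a Markov policy $\pi$, let $V_h^\pi(s)$ and $Q_h^\pi(s,a)$ be the vectors of values and action values. As in the linear program of [1], we impose strictness stage by stage. We call $\pi$ a *Markov-perfect SOL* if $\pi_h(s)$ is a SOL of the game $Q_h^\pi(s,\cdot)$ for all $h$ and $s$.

The designer can cancel continuation values without leaving $W$. This cancellation is potential-based shaping [14], and it also appears in the appendix of [1].

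**Theorem 3 (Markov installability).** *Let SOL be sNE, sCE, or sCCE. Some reward function with values in $W$ makes $\pi$ a Markov-perfect SOL if and only if every $\pi_h(s)$ is SOL-installable in $W$. Stage witnesses bounded by $B/2$ yield rewards bounded by $B$ with the same gaps, for every horizon.*

*Proof.* [⟹] If the rewards lie in $W$, then each $Q^\pi_h(s,\cdot)$ is a $W$-game.

[⟸] Given witnesses $u_{h,s}$, put $U_h(s)=\mathbb E_{a\sim\pi_h(s)}u_{h,s}(a)$ and $U_{H+1}=0$. Set
$$
r_h(s,a)=u_{h,s}(a)-\sum_{s'}P_h(s'\mid s,a)\,U_{h+1}(s')\in W.
$$
Backward induction gives $Q_h^\pi(s,\cdot)=u_{h,s}$ and $V_h^\pi=U_h$. The bound follows from the triangle inequality. ∎

## 4 Strictness Gaps

Boundedly rational players respond only to gaps that are large enough. We now take $W=\mathbf 1^\perp$ and let $\gamma(\sigma)$ be the largest sCE gap of a zero-sum game with payoffs in $[-1,1]$. A reward bound $B$ multiplies this quantity by $B$.

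Let $\sigma$ be resolved and not pure. Let $t(i,j,k)$ be the first round that separates actions $j$ and $k$ of player $i$. Using total variation distance, define the *separation*
$$
\delta=\min_{i,\;j\ne k}\ \max_{l\ne i}\ \mathrm{TV}\Big(\sigma_{ij}^{\{l\},\Pi^{t(i,j,k)-1}},\ \sigma_{ik}^{\{l\},\Pi^{t(i,j,k)-1}}\Big)>0.
$$
Each round of our construction loses a factor proportional to $\delta$. In the worst case, no construction avoids this loss.

**Theorem 4 (Zero-Sum Gap).**

*(a) A resolved target with depth $D$ and separation $\delta$ satisfies*
$$
\gamma(\sigma)\ge\Big(\frac{\delta}{4nm}\Big)^D.
$$

*(b) For every $D\ge3$ and $\theta\in(0,\frac12]$, some resolved three-player target with $m=3D$ has depth $D$, separation $\delta\ge\theta/108$, and $\gamma(\sigma)\le\theta^D$.*

Letting $\theta\to0$ shows that the exponent of $\delta$ in (a) cannot be lowered, even with a constant depending on $n$, $m$, and $D$.

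To attain this exponent, we need scores whose gain is linear in the distance between beliefs. We apply Savage's construction [13] to the convex function $q\mapsto\frac1d\sum_c\mathrm{TV}(q,q_c)$.

**Lemma 5 (Scores).** *For distributions $q_1,\dots,q_d$ on a finite set, there are functions $s_1,\dots,s_d$ with values in $[-1,1]$ such that $\mathbb E_{q_j}[s_j-s_k]\ge\mathrm{TV}(q_j,q_k)/d$ for all $j,k$.*

*Proof.* Let $F_{kc}=\{y:q_k(y)>q_c(y)\}$ and $s_k=\frac1d\sum_c\big(\mathbf 1_{F_{kc}}-q_c(F_{kc})\big)$. Then
$$
\mathbb E_{q_j}[s_j-s_k]=\frac1d\sum_c\Big(\mathrm{TV}(q_j,q_c)-\big(q_j(F_{kc})-q_c(F_{kc})\big)\Big).
$$
Each summand is nonnegative. The one with $c=k$ equals $\mathrm{TV}(q_j,q_k)$, since $F_{kk}=\varnothing$. ∎

*Proof of Theorem 4(a).* For each $t\le D$ and $i\ne l$, apply Lemma 5 to the family $(\sigma_{ij}^{\{l\},\Pi^{t-1}})_j$. Let
$$
z^t_{il}(a)=s_{a_i}\big([a_l],a_{-\{i,l\}}\big),
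$$
with the block taken in $\Pi_l^{t-1}$. Player $l$ pays this amount to player $i$. With $\eta=\delta/(4nm)$, set
$$
v_i=\sum_{t=1}^D\eta^{t-1}\sum_{l\ne i}\big(z_{il}^t-z_{li}^t\big).
$$
This game is zero-sum. Since $\eta\le1/n$, we have $|v_i|\le2(n-1)/(1-\eta)\le2n$.

Fix $i$ and $j\ne k$, and let $t=t(i,j,k)$. Every receipt $z_{il}^r$ contributes a nonnegative gain, and one receipt in round $t$ contributes at least $\eta^{t-1}\delta/m=4n\eta^t$. The payments $z_{li}^r$ with $r\le t$ do not change, because $j$ and $k$ share a block of $\Pi_i^{r-1}$. Later payments change by at most $2(n-1)\eta^t/(1-\eta)\le2n\eta^t$ in total. Thus $g_i^v(j,k)\ge2n\eta^D$, and the game $v/(2n)$ proves the claim. ∎

Part (b) is proved in Appendix A.

**Remark (The Cost of Budget Balance).** Take $\theta=\frac12$ in part (b). Coarsening cannot increase total variation, so each player's full conditionals are pairwise at distance at least $\delta$. Lemma 5 then gives a general-sum game with payoffs in $[-1,1]$ and gap at least $1/(216m)$. The best zero-sum gap for the same target is positive but at most $2^{-m/3}$.

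## 5 Conclusion

Distinct conditionals characterize sCE-installability exactly when the designer can reward all players at once. Under disjoint budget constraints, including the zero-sum constraint, the exact criterion is iterated refinement. In the zero-sum case, its depth also determines the worst-case exponent of the gap. For sCCE, our criterion is exact under every linear payoff constraint. When pools overlap, our sCE test remains sufficient and holds generically, but it is not necessary. Linear programming still decides that case, and we leave a structural characterization of it open.

## A Proof of Theorem 4(b)

**The Target.** Define two vectors indexed by $\{1,2,3\}$:
$$
\alpha=\tfrac14(2,\,-1+\theta,\,-1-\theta),\qquad\beta=\tfrac14(2\theta,\,-3-\theta,\,3-\theta).
$$
The vectors $\mathbf 1,\alpha,\beta$ are pairwise orthogonal. They satisfy
$$
\|\alpha\|_\infty=\tfrac12,\quad\|\alpha\|_1=1,\quad\|\beta\|_\infty\le1\le\|\beta\|_1,\quad\|\beta\|_2^2\ge\tfrac98,
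$$
and any two entries of $\alpha$ differ by at least $\theta/2$.

An action is a pair $(t,x)\in[D]\times\{1,2,3\}$, and we call $t$ its *level*. First draw the levels uniformly from the following $Z=3D-2$ profiles. Then draw $(x_1,x_2,x_3)$ with probability $(1+h)/27$.

- The *seed* is the profile $(1,1,1)$. Here $h=\alpha_{x_1}\alpha_{x_2}+\alpha_{x_1}\alpha_{x_3}+\alpha_{x_2}\alpha_{x_3}$.
- For each $t\in\{2,\dots,D\}$ and each player $l$, a *link* gives level $t-1$ to $l$ and level $t$ to the others. Here $h=\beta_{x_l}\prod_{i\ne l}\alpha_{x_i}$.

In both cases $h$ has mean zero and $|h|<1$, so this defines a distribution $\sigma$. Each $x_i$ is uniform given the level profile.

**Depth and Separation.** We show by induction that, for $1\le r\le D$, the blocks of $\Pi_i^r$ are the single actions at levels at most $r$ and the entire levels above $r$.

Given that player $i$ has level $t$, either opponent's level is uniform on $\{t-1,t,t+1\}\cap[D]$. These sets are distinct because $D\ge3$. Hence round one separates actions at different levels, with distance at least $1/3$. It remains to compare actions $(t,x)$ and $(t,y)$ in round $r\le t$, with a single sponsor $l$.

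- Suppose $t>r$. Every level profile compatible with these actions is a link with all levels at least $r$. The partition $\Pi_l^{r-1}$ splits none of those levels. Coarsening therefore sums over $x_l$ and removes $h$, so the two actions are not separated.
- Suppose $t=r=1$. The seed has conditional probability $1/2$, and the level of the third player $l'$ identifies it. On the seed, $x_{l'}$ has law $(1+\alpha_x\alpha_{x_{l'}})/3$. The distance is at least $\frac12\cdot\frac12\cdot\frac13\cdot\frac\theta2=\theta/24$.
- Suppose $t=r\ge2$. The link giving $l$ level $r-1$ has conditional probability at least $1/3$, and on it both opponents' actions are fully visible. Their law there is $(1+\alpha_x\beta_{x_l}\alpha_{x_{l'}})/9$. The distance is at least $\frac12\cdot\frac13\cdot\frac19\cdot\frac\theta2=\theta/108$.

This completes the induction. The target is resolved, its depth is $D$, and $\delta\ge\theta/108$.

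**The Gap.** Let $J$ be the all-ones $3\times3$ matrix. Put $\mu=9\theta/8$ and
$$
L=\frac{\mu(I-J/3)+\beta\beta^\top}{\mu+\|\beta\|_2^2},\qquad\rho=\frac{\mu}{\mu+\|\beta\|_2^2}\le\theta.
$$
Then $L$ is symmetric, $L\mathbf 1=0$, $L\alpha=\rho\alpha$, and $L\beta=\beta$. Its off-diagonal entries are nonpositive, because the only positive product of distinct entries of $\beta$ is $\beta_1\beta_3\le3\theta/8=\mu/3$. Also $\sum_{x\ne y}(-L_{xy})=\operatorname{tr}L\ge1$.

Let $u$ be a zero-sum game with payoffs in $[-1,1]$ and gap $\epsilon>0$. Consider the following nonnegative combination of gains:
$$
\Gamma=\sum_i\sum_{t=1}^D\rho^{D-t}\sum_{x\ne y}(-L_{xy})\,p_{i,(t,x)}\,g_i^u\big((t,x),(t,y)\big).
$$
Each action at level $D$ has probability $2/(3Z)$. Keeping only that level gives $\Gamma\ge2\epsilon/Z$.

For any vectors $q,z$, we have $\sum_{x\ne y}(-L_{xy})\,q_x(z_x-z_y)=(Lq)\cdot z$. Therefore
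$$
\Gamma=\sum_a\sum_i(L_i\sigma)(a)\,u_i(a),
$$
where $L_i$ applies $\rho^{D-t_i}L$ to the coordinate $x_i$, and $t_i$ is player $i$'s level.

On a link with levels $t-1,t,t$, the eigenvalue relations give
$$
L_i\sigma=\frac{\rho^{D-t+1}h}{27Z}
$$
for all three players. Since $u$ is zero-sum, every link contributes zero to $\Gamma$. On the seed,
$$
|L_i\sigma|=\frac{\rho^D}{27Z}\Big|\alpha_{x_i}\sum_{l\ne i}\alpha_{x_l}\Big|\le\frac{\rho^D}{54Z}.
$$
Summing over three players and 27 action profiles yields $\Gamma\le3\rho^D/(2Z)$. Hence $\epsilon\le\frac34\rho^D\le\theta^D$. ∎
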